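# Near-Minimax Regret and Constraint Violation for Every Benchmark Class in Online Convex Optimization With Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper considers online convex optimization with time-varying constraints when the benchmark lies in a known class of action sequences. The class is arbitrary, and its members may have linear drift. The losses and constraints are convex, Lipschitz, and fixed before play, and no Slater condition is imposed. We first treat gradient feedback. Up to logarithmic factors, our algorithm has regret at most the Gaussian width of the class plus an entropy integral, and its cumulative violation, counted without cancellation, is at most the entropy integral alone. We then treat bandit feedback, in which only exact function values at two points near the action are observed. The same guarantees hold in dimension $n$, with an extra factor $n^2$ in the violation. Next, we prove lower bounds for every class, even under full information. One bandit algorithm is therefore minimax optimal for regret and for violation simultaneously, up to additive constants and factors polynomial in $n$ and in the logarithm of the horizon. This remains true for arbitrary classes of policies that use side information. Finally, in fixed dimension, sublinear regret and violation are attainable for a sequence class exactly when its entropy is sublinear at every scale. The algorithms are not computationally efficient in general.**

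***Index Terms*—Bandit feedback, constrained optimization, metric entropy, minimax regret, online convex optimization (OCO).**

## I. Introduction

Online convex optimization (OCO) models an agent who must act before learning the current objective and constraints. A grid operator, for example, schedules power before the renewable supply is known. The agent is judged by its *regret*, the excess loss relative to a benchmark, and by its accumulated *constraint violation*. Neither can be kept small against an unrestricted benchmark, so every guarantee rests on some prior knowledge of how the benchmark evolves.

The usual form of this knowledge is a bound $\Delta$ on the drift, or path length, over $T$ slots. It was introduced in [2], and the optimal unconstrained regret $\Theta(\sqrt{T(1+\Delta)})$ was established in [3]. Bandit feedback, in which function values replace gradients, was studied in [4] and [5], and for drifting minimizers in [6]. Other benchmark classes include trajectories of dynamical models [7] and sequences that revisit a few points [8]. Without constraints, there is also a theory for arbitrary classes, based on covering numbers and chaining [9]–[11]. In particular, fast rates for noiseless online regression were obtained in [12].

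With constraints, the literature has concentrated on constant and slowly drifting benchmarks. Fixed constraints were treated in [13]. For time-varying constraints and a constant benchmark, Sinha and Vaze [14] obtained regret $\mathcal O(\sqrt T)$ and violation $\mathcal O(\sqrt T\log T)$. They later used covers to reduce the violation at the expense of regret [15]. An approach through convex body chasing appears in [16]. For drifting per-slot minimizers, Cao and Liu [1] obtained regret $\mathcal O(\sqrt{T\Delta})$ and signed violation $\mathcal O(T^{3/4}\Delta^{1/4})$ under both gradient and two-point feedback. Supantha and Sinha [17] reduced the violation to $\mathcal O(\sqrt{T(1+\Delta)})$ when the entire constraint is revealed.

The discussion in [1] leads to three questions. First, sublinear drift is motivated there as the price of sublinear regret and violation. Yet an optimum that follows a daily cycle has linear drift, so what property of the benchmark really matters? Second, must regret be traded against violation? Third, bandit feedback is observed to preserve the order of the upper bounds. Does it also preserve the best possible performance? We answer these questions for every known benchmark class. Throughout, the functions are convex, Lipschitz, and fixed before play, and observations are exact. Our contributions are as follows.

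1) For gradient feedback, Algorithm 1 has regret $\tilde{\mathcal O}(\Gamma+V)$ and violation $\tilde{\mathcal O}(V)$ (Theorem 1). Here $\Gamma$ is the Gaussian width of the class, $V$ is an entropy integral, and $\tilde{\mathcal O}$ hides powers of $\log T$.
2) For two-point bandit feedback in dimension $n$, Algorithm 2 has regret $\tilde{\mathcal O}(\Gamma+V)$ and violation $\tilde{\mathcal O}(n^2V)$ (Theorem 2).
3) Let $\mathcal R^*$ and $\mathcal V^*$ be the minimax regret and violation under full information, each optimized without regard to the other. For every class, Algorithm 2 attains regret $\tilde{\mathcal O}(n(1+\mathcal R^*))$ and violation $\tilde{\mathcal O}(n^3(1+\mathcal V^*))$ together (Theorem 3 and Corollary 1). The same holds for every policy class (Theorem 4). In fixed dimension, we also characterize the sequence classes that admit sublinear guarantees (Corollary 2).

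Several of our tools are known: chaining [9], [11], multiscale entropic regularization [18], second-order exponential weights [19], exponentially growing multipliers [14], and outlier removal [20]. The main new ingredient is a score built from one measurement of the constraint and charged at a scale selected by that measurement. Its average over all candidate benchmarks recovers the violation, while feasible candidates are almost never penalized in expectation. Its quadratic term is related to the Gaussian curvature estimates of [21].

Section II formulates the problem. Sections III and IV treat gradient and bandit feedback. Section V contains the lower bounds, the extension to policies, and examples. Section VI concludes.

## II. Problem Formulation

This section specifies the two feedback models, the performance criteria, and the complexity of a benchmark class.

### A. Gradient Feedback

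In each slot $t=1,\dots,T$, where $T\ge2$, the agent chooses $x_t\in\mathcal X\subset\mathbb R^n$. It faces a loss $f_t$ and constraints $g_t^i(x)\le0$, $i=1,\dots,m$. We use only $g_t:=\max_i g_t^i$. Under gradient feedback, the agent then observes $g_t(x_t)$ and subgradients $p_t\in\partial f_t(x_t)$ and $a_t\in\partial g_t(x_t)$.

The agent knows a nonempty *benchmark class* $\mathcal U\subset\mathcal X^T$. A sequence $u\in\mathcal U$ is *feasible* if $g_t(u_t)\le0$ for all $t$. With $y^+=\max\{y,0\}$, define

$$
\texttt{Reg}(T):=\sup_{u\in\mathcal U\text{ feasible}}\mathbb E\sum_{t=1}^T[f_t(x_t)-f_t(u_t)],\qquad
\texttt{Vio}(T):=\mathbb E\sum_{t=1}^T[g_t(x_t)]^+. \tag{1}
$$

Suppose $\mathcal U$ contains a sequence of per-slot minimizers $x_t^*\in\arg\min_{x\in\mathcal X}\{f_t(x):g_t(x)\le0\}$. Then $\texttt{Reg}(T)$ is the regret of [1]. The criterion $\texttt{Vio}(T)$ dominates both the signed violations analyzed in [1] and the positive-part violations set aside there.

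### B. Bandit Feedback

Under bandit feedback, the agent selects two query points in $\mathcal X$ together with $x_t$. It observes only the values of $f_t$ and $g_t$ at those points. As in [1], our query points are symmetric about $x_t$ and very close to it. The lower bounds also allow *full information*, meaning that the entire functions are revealed after each action.

### C. Assumptions and Preliminaries

Norms are Euclidean, $\mathbb B$ is the unit ball, and $C$ denotes an absolute constant. We normalize the radius and the Lipschitz constant to one.

*Assumption 1:* The set $\mathcal X$ is closed and convex, and $r\mathbb B\subset\mathcal X\subset\mathbb B$ for some $r>0$.

*Assumption 2:* All $f_t$ and $g_t^i$ are convex and $1$-Lipschitz on $\mathcal X$. Reported subgradients have norm at most one.

*Assumption 3:* The functions are fixed before play, and some $u\in\mathcal U$ is feasible.

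These assumptions imply $g_t\le2$ on $\mathcal X$. We will also use the fact that $\mathcal X$ contains an $\epsilon$-net of at most $(1+2/\epsilon)^n$ points.

*Definition 1:* Let $e^{H(\epsilon)}$ be the least number of sets of diameter at most $\epsilon$ that cover $\mathcal U$, in the metric $\max_t\|u_t-u_t'\|$. With independent $\gamma_t\sim\mathcal N(0,I_n)$, the *entropy integral* and the *Gaussian width* are

$$
V(\mathcal U):=2+\int_0^2\min\{T,H(\epsilon)\}\,d\epsilon,\qquad
\Gamma(\mathcal U):=\mathbb E\sup_{u\in\mathcal U}\sum_{t=1}^T\langle\gamma_t,u_t\rangle. \tag{2}
$$

The algorithms access the class through a tree. Put $K:=\lfloor\log_2T\rfloor$, so that $2^{-K}\le2/T$.

*Definition 2:* For $\Gamma\ge0$ and $V\ge2$, a *$(\Gamma,V)$-tree* is a finite tree with its root at level $0$ and all leaves at level $K$. Each node $\nu$ carries a point $z_{\nu,t}\in\mathcal X$ that is known at the start of slot $t$. The following properties are required.

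- **T1)** Level $k$ has $N_k\le\exp(2^{k+2})$ nodes.
- **T2)** In each slot, the points of a level-$k$ node and its descendants form a set of diameter at most $2^{-k}V$.
- **T3)** Every benchmark $u$ has a branch $\nu_0,\dots,\nu_K$ with $\|z_{\nu_K,t}-u_t\|\le2^{-K}V$ for all $t$, and

$$
\sum_{t=1}^T\rho_t\le K\Gamma^2,\qquad\text{where }\ \rho_t:=\sum_{k=1}^K2^k\|z_{\nu_k,t}-z_{\nu_{k-1},t}\|^2. \tag{3}
$$

*Lemma 1:* Every class $\mathcal U$ has a $(C\Gamma(\mathcal U),V(\mathcal U))$-tree.

*Proof:* See Appendix A. ■

Below, $\omega$ denotes a leaf, $\nu^-$ is the parent of $\nu$, and $k(\nu)$ is its level. We write $\omega\preceq\nu$ if $\omega$ belongs to the subtree rooted at $\nu$. For a distribution $\mu$ on the leaves, $\mu(\nu):=\sum_{\omega\preceq\nu}\mu(\omega)$.

## III. Constrained OCO With Gradient Feedback

This section develops a primal–dual method on a $(\Gamma,V)$-tree. Its updates and the two lemmas about them are reused under bandit feedback.

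### A. Algorithm Development

Define the regularizer

$$
\Omega(\mu):=\sum_{k=1}^K2^{-k}\sum_{\nu:\,k(\nu)=k}\mu(\nu)\ln\big(N_k\mu(\nu)\big).
$$

By T1, $0\le\Omega\le4K$. The agent maintains cumulative scores $L_t(\omega)$ and a temperature $w_t$. The multiplier is $\lambda_t:=w_t/S$, where $S$ is a parameter. In slot $t$, the agent computes

$$
\mu_t:=\arg\min_\mu\{\langle\mu,L_t\rangle+w_t\Omega(\mu)\},\qquad m_t:=\sum_\omega\mu_t(\omega)z_{\omega,t}. \tag{4}
$$

The entropy term at level $K$ gives $\mu_t$ full support. From the feedback, the agent forms a constraint reading $v_t$ and a score $d_t(\nu)$ for every nonroot node, with

$$
|d_t(\nu)|\le2^{-k(\nu)-1}w_t. \tag{5}
$$

It then updates

$$
L_{t+1}(\omega):=L_t(\omega)+\sum_{\nu\succeq\omega,\ k(\nu)\ge1}\Big(d_t(\nu)+\frac{2^{k(\nu)}d_t(\nu)^2}{w_t}\Big), \tag{6}
$$

$$
w_{t+1}:=w_t\Big(1+\frac{v_t^+}{10KS}\Big). \tag{7}
$$

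Under gradient feedback, a node is penalized only for the violation shared by all its leaves. Specifically, we set

$$
h_t(\nu):=\min_{\omega\preceq\nu}\big[g_t(x_t)+\langle a_t,z_{\omega,t}-x_t\rangle-2^{-K}V\big]^+,
$$

$$
d_t(\nu):=\langle p_t,z_{\nu,t}-z_{\nu^-,t}\rangle+\lambda_t\big(h_t(\nu)-h_t(\nu^-)\big). \tag{8}
$$

> **Algorithm 1: Gradient feedback.**
>
> Initialize $L_1=0$, $w_1=\Gamma+8V$, and $S=8V$. For $t=1,\dots,T$:
> 1. Compute (4) and submit $x_t=m_t$.
> 2. Receive $p_t$, $a_t$, and $v_t=g_t(x_t)$.
> 3. Form the scores (8), and apply (6) and (7).

### B. Performance Analysis

Fix a feasible $u$ and its branch $\nu_0,\dots,\nu_K$ from T3. Define

$$
Z_t:=\sum_{\nu:\,k(\nu)\ge1}\mu_t(\nu)d_t(\nu)-\sum_{k=1}^K\Big(d_t(\nu_k)+\frac{2^kd_t(\nu_k)^2}{w_t}\Big). \tag{9}
$$

*Lemma 2:* For any scores satisfying (5), $\sum_{t=1}^TZ_t\le4Kw_{T+1}$.

*Proof:* See Appendix B. ■

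It therefore suffices to bound $Z_t$ from below.

*Lemma 3:* Suppose that (5) holds, $w_1\ge\max\{\Gamma,1\}$, $S\ge1$, and $v_t\le3$. Suppose also that, for every feasible $u$ and every $t$,

$$
\mathbb EZ_t\ge\mathbb E\Big[f_t(x_t)-f_t(u_t)+\lambda_tv_t^+-\frac{w_t}T\Big]-\frac{8\rho_t}{w_1}. \tag{10}
$$

Then $\texttt{Reg}(T)\le13Kw_1$ and $\mathbb E\sum_tv_t^+\le20KS\ln(3T)$.

*Proof:* Let $R$ be the expected regret against $u$. By (7), $\sum_t\lambda_tv_t^+=10K(w_{T+1}-w_1)$ and $w_t\le w_{T+1}$. Summing (10), and using (3) and Lemma 2, gives

$$
R+5K\,\mathbb Ew_{T+1}\le18Kw_1.
$$

Hence $R\le13Kw_1$. Since $R\ge-2T$, we also have $\mathbb Ew_{T+1}/w_1\le3T$. Finally, $\ln(1+y)\ge y/2$ on $[0,1]$, so $\sum_tv_t^+\le20KS\ln(w_{T+1}/w_1)$. Jensen's inequality completes the proof. ■

*Theorem 1:* Under Assumptions 1–3, Algorithm 1 on a $(\Gamma,V)$-tree satisfies

$$
\texttt{Reg}(T)\le13K(\Gamma+8V),\qquad\texttt{Vio}(T)\le160KV\ln(3T).
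$$

*Proof:* The parameters ensure $(1+\lambda_t)V\le w_t/4$. By T2, $|d_t(\nu)|\le(1+\lambda_t)2^{1-k(\nu)}V$, which gives (5).

Convexity, feasibility, and T3 give $h_t(\nu_K)=0$. Thus $h_t$ vanishes on the entire branch, including the root. The linear terms in (9) telescope, so

$$
Z_t\ge\langle p_t,x_t-z_{\nu_K,t}\rangle+\lambda_t\sum_\omega\mu_t(\omega)h_t(\omega)-\rho_t/w_1.
$$

The first term is at least $f_t(x_t)-f_t(u_t)-2V/T$. Since $x_t=m_t$, Jensen's inequality gives $\sum_\omega\mu_t(\omega)h_t(\omega)\ge v_t^+-2V/T$. This proves (10), and Lemma 3 applies. ■

*Remark 1:* The width $\Gamma$ enters only through the initial temperature. The violation is controlled by the ratio $w_{T+1}/w_1$, which is why its bound does not involve $\Gamma$.

## IV. Constrained OCO With Bandit Feedback

The penalty $h_t$ requires knowing which candidates lie on the wrong side of a hyperplane. Two nearby values reveal essentially one projection of its normal. A linear gradient estimate is not an adequate substitute, because its variance would be charged to the feasible branch even in slots with tiny violation. This section constructs a score that compensates for that variance.

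### A. Preliminaries

Set

$$
B^2:=2(n+1)\ln(6T^2),\qquad Q:=16\ln(2T),\qquad\beta:=\frac1{B\sqrt Q},\qquad\theta:=\frac\beta{4Q}.
$$

We first split a distribution into a few pieces without outliers, following the idea of [20].

*Lemma 4:* Let $\mu$ be a distribution on the leaves with full support, and let $\bar z_\omega\in\mathbb R^{n+1}$ satisfy $\|\bar z_\omega\|^2\le5$. There are disjoint nonempty sets $\mathcal C_1,\dots,\mathcal C_J$, with $J\le K+1$ and total mass at least $1-1/T$, such that

$$
\bar z_\omega^{\mathsf T}A_j^{-1}\bar z_\omega\le B^2\ \ (\omega\in\mathcal C_j),\qquad\text{where }\ A_j:=\mathbb E_\mu[\bar z_\omega\bar z_\omega^{\mathsf T}\mid\mathcal C_j]+T^{-2}I.
$$

The next lemma describes the score. We write $\|X\|_{L^Q}=(\mathbb E|X|^Q)^{1/Q}$.

*Lemma 5:* Let $(D,Y)$ be centered and jointly Gaussian, with $\mathbb ED^2=\sigma^2>0$, $\mathbb EY^2=b^2\le B^2$, and $\mathbb E[DY]=\ell$. Put $N=D/\sigma$ and

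$$
\psi:=DY+\beta|D|(Y^2-b^2-1). \tag{11}
$$

Then:

- **a)** $\mathbb E\psi=\ell+\beta\sqrt{2/\pi}\,(\ell^2-\sigma^2)/\sigma$.
- **b)** $\mathbb E[\psi\mid N]\le N^2\big(\ell+|\ell||N|/\sqrt Q\big)-\beta|D|$.
- **c)** $\mathbb E[\psi^2\mid N]\le49B^2QD^2\max\{1,N^4/Q^2\}$.
- **d)** $\|\psi/D\|_{L^Q}\le4B\sqrt Q$.

Finally, nonsmoothness is handled by perturbing the action.

*Lemma 6:* Let $\phi$ be convex and $1$-Lipschitz on a ball of radius $2\alpha$, and let $x$ be uniform on the concentric ball of radius $\alpha$. For a fixed unit vector $y$ and $0<\xi\le\alpha$,

$$
\mathbb E\Big|\frac{\phi(x+\xi y)-\phi(x-\xi y)}{2\xi}-\langle\nabla\phi(x),y\rangle\Big|\le\frac{2n\xi}\alpha.
$$

Lemmas 4–6 are proved in Appendix C.

### B. Algorithm Development

After computing (4), the agent draws $x_t$ uniformly from the ball of radius $r/(2T)$ centered at $(1-1/T)m_t$. The concentric ball of twice that radius lies in $\mathcal X$, and $\|x_t-m_t\|\le2/T$. It applies Lemma 4 to $\mu_t$ and the vectors

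$$
\bar z_\omega:=(z_{\omega,t}-m_t,\,1).
$$

Independently of the perturbation of the action, a fair coin selects one of two probes.

- *Loss probe:* Draw $\gamma\sim\mathcal N(0,I_n)$ and set $(y,y_0)=(\gamma,0)$.
- *Constraint probe:* Draw $j$ uniformly from $\{1,\dots,J\}$ and $\gamma\sim\mathcal N(0,I_{n+1})$. Set $(y,y_0)=A_j^{1/2}\gamma$.

The query points are $x^\pm=x_t\pm\xi y/\|y\|$, with $\xi:=r/(16n^2T^4)$. Write $\delta\phi:=\|y\|(\phi(x^+)-\phi(x^-))/(2\xi)$ and $\bar g:=(g_t(x^+)+g_t(x^-))/2$. The agent draws $\zeta$ uniformly from $[-1,1]$ and $\zeta'\sim\mathcal N(0,1)$, and computes

$$
v_t:=\bar g+\frac\zeta T,\qquad
D:=\frac{\zeta'}T+\begin{cases}\delta f_t&\text{(loss probe)},\\ \delta g_t+y_0\bar g&\text{(constraint probe)}.\end{cases} \tag{12}
$$

After a loss probe, each nonroot node receives the raw score

$$
d(\nu):=2D\langle\gamma,z_{\nu,t}-z_{\nu^-,t}\rangle. \tag{13}
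$$

After a constraint probe with $v_t\le0$, all scores are zero. If $v_t>0$, define $\psi_\omega$ for $\omega\in\mathcal C_j$ by (11), with $Y=\langle\gamma,A_j^{-1/2}\bar z_\omega\rangle$ and $b^2=\bar z_\omega^{\mathsf T}A_j^{-1}\bar z_\omega$. Let $k_t$ be the smallest $k\in\{0,\dots,K\}$ with $2^{-k}V\le\theta|D|$, or $K$ if there is none. Nodes at level $k_t$ receive

$$
d(\nu):=2J\lambda_t\sum_{\omega\preceq\nu,\ \omega\in\mathcal C_j}\frac{\mu_t(\omega)}{\mu_t(\nu)}\psi_\omega, \tag{14}
$$

and all other nodes receive zero. A score at the root plays no role in (6). The choice of $k_t$ ensures

$$
2^{-k_t}V\le\theta|D|+2V/T,\qquad\text{and}\qquad2^{k_t}|D|\le2V/\theta\ \text{ if }k_t\ge1. \tag{15}
$$

> **Algorithm 2: Bandit feedback.**
>
> Initialize $L_1=0$, $w_1=\Gamma+50QV$, and $S=200B^4Q^4V$. For $t=1,\dots,T$:
> 1. Compute (4), draw $x_t$, and submit it.
> 2. Draw a probe, query $x^\pm$, and compute (12).
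> 3. Form the raw scores by (13) or (14).
> 4. Truncate them to the ranges in (5) to obtain $d_t$.
> 5. Apply (6) and (7).

### C. Performance Analysis

*Theorem 2:* Under Assumptions 1–3, Algorithm 2 on a $(\Gamma,V)$-tree satisfies

$$
\texttt{Reg}(T)\le13K(\Gamma+50QV)+4=\mathcal O(\Gamma\log T+V\log^2T),
$$

$$
\texttt{Vio}(T)\le20KS\ln(3T)+3=\mathcal O(n^2V\log^8T).
$$

*Proof:* We pass to an idealized run and verify (10) for it.

*Step 1: Removing the finite differences.* In the *ideal run*, $\bar g$ in (12) is replaced by $g_t(x_t)$, and $\delta\phi$ by $\langle\nabla\phi(x_t),y\rangle$. These gradients exist almost surely.

Consider a slot in which the real and ideal runs have the same state, and give them the same action and probe. Because of $\zeta$ and $\zeta'$, the total variation distance between the two laws of $(v_t,D)$ is at most $T$ times the sum of the absolute differences of their means. We have $|\bar g-g_t(x_t)|\le\xi$ and $\mathbb E\|(y,y_0)\|\le3\sqrt n$. By Lemma 6, the expected distance is at most

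$$
T\xi\big[1+3\sqrt n\,(4nT/r+1)\big]\le T^{-2}.
$$

The runs can thus be coupled to agree throughout with probability at least $1-1/T$. Their regrets differ by at most $4$, and their violations by at most $2$.

From now on, consider the ideal run. Fix a slot, condition on the past and on $x_t$, and drop the subscript $t$ except in $k_t$. Let $p=\nabla f(x)$ and $a=\nabla g(x)$, and put

$$
\ell_\omega:=g(x)+\langle a,z_\omega-m\rangle,\qquad\text{so that }\ \sum_\omega\mu(\omega)\ell_\omega=g(x).
$$

The reading $v$ is independent of the probe and of $D$. For a constraint probe with index $j$, Lemma 5 applies to each $\omega\in\mathcal C_j$, with $\ell=\ell_\omega$ and

$$
\sigma^2=\mathbb E_\mu[\ell_\omega^2\mid\mathcal C_j]+T^{-2}\big(\|a\|^2+g(x)^2+1\big). \tag{16}
$$

When $v>0$, we have $|g(x)|\le2$, and hence $|\ell_\omega|\le4$ and $\sigma\le5$. We will also use $J\le K+1\le Q/11$.

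*Step 2: Truncation.* Fix a node at level $k\ge1$ and put $c=2^{-k-1}w$. Truncation changes its score by at most $c|d/c|^Q$.

A standard Gaussian has $L^q$ norm at most $\sqrt q$. For a loss probe, $\mathbb ED^2\le5/4$, so T2 and the Cauchy–Schwarz inequality give $\|d/c\|_{L^Q}\le18QV/w\le1/e$. For a constraint probe, (15) and Lemma 5d give

$$
\|d/c\|_{L^Q}\le\frac{8JV}{S\theta}\cdot4B\sqrt Q\le1/e.
$$

The expected change is therefore at most $ce^{-Q}$. Truncation cannot increase the squared terms in (9). Summing over levels, it lowers $\mathbb EZ$ by at most $we^{-Q}\le w/(4T)$. We may now work with the raw scores.

*Step 3: Loss probes.* Including the probability $1/2$ of this probe, (13) has mean $\langle p,z_\nu-z_{\nu^-}\rangle$ and second moment at most $8\|z_\nu-z_{\nu^-}\|^2$. After telescoping, its contribution to $\mathbb EZ$ is at least

$$
\langle p,m-z_{\nu_K}\rangle-\frac{8\rho}{w_1}\ \ge\ f(x)-f(u)-\frac w{4T}-\frac{8\rho}{w_1}. \tag{17}
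$$

Here we used $\|x-m\|+\|z_{\nu_K}-u\|\le(2+2V)/T$.

*Step 4: The average constraint score.* Condition on $v>0$. If $k_t=0$, add the root score to both linear sums in (9), which leaves $Z$ unchanged. Whatever the value of $k_t$, the first sum then equals $2J\lambda\sum_{\omega\in\mathcal C_j}\mu(\omega)\psi_\omega$.

By (16), $(\sigma^2-\mathbb E_\mu[\ell_\omega^2\mid\mathcal C_j])/\sigma\le\sqrt6/T$. Lemma 5a therefore shows that the average of $\mathbb E\psi_\omega$ over $\mathcal C_j$ is at least the average of $\ell_\omega$ minus $1/T$. Each piece is probed with probability $1/(2J)$, and the leaves outside all pieces have mass at most $1/T$. The first sum thus contributes at least

$$
\lambda\big(g(x)-5/T\big)\ge\lambda(v-6/T). \tag{18}
$$

*Step 5: The constraint score of the feasible branch.* Condition also on $j$ and on $N=D/\sigma$. This determines $k=k_t$. Let $\kappa_\omega=\mu(\omega)/\mu(\nu_k)$ for the leaves $\omega\preceq\nu_k$ in $\mathcal C_j$. These weights sum to at most one. By the Cauchy–Schwarz inequality, the quantity subtracted in (9) is at most

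$$
2J\lambda\sum_\omega\kappa_\omega X_\omega,\qquad\text{where }\ X_\omega:=\psi_\omega+\mathbf 1_{\{k\ge1\}}\frac{2J2^k}S\psi_\omega^2.
$$

By (15) and Lemma 5c, the conditional mean of the second term of $X_\omega$ is at most

$$
\frac{196JVB^2Q}{S\theta}|D|\max\{1,N^4/Q^2\}\le\frac\beta2|D|\max\{1,N^4/Q^2\}. \tag{19}
$$

Convexity and feasibility give $g(x)+\langle a,u-m\rangle\le2/T$. By T2, T3, and (15), every $\omega\preceq\nu_k$ therefore satisfies

$$
\ell_\omega\le\theta|D|+5V/T.
$$

If $N^2\le Q$, then $2N^2\theta\le\beta/2$. Lemma 5b and (19) yield

$$
\mathbb E[X_\omega\mid N]\le2N^2\ell_\omega^+-\frac\beta2|D|\le\frac{10N^2V}T.
$$

If $N^2>Q$, the same two bounds, with $|\ell_\omega|\le4$ and $\sigma\le5$, give $\mathbb E[X_\omega\mid N]\le|N|^5$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\big[|N|^5\mathbf 1_{\{N^2>Q\}}\big]\le\sqrt{945\cdot2e^{-Q/2}}\le1/T.
$$

Averaging over $N$ and over the probes, the subtracted quantity contributes at most $J\lambda(10V+1)/T$.

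Together with (18) and the choice of $S$, this shows that constraint probes contribute at least $\lambda v^+-w/(4T)$. That bound is trivial when $v\le0$. Adding (17) and the truncation error proves (10). The theorem follows from Lemma 3, the inequality $[g_t(x_t)]^+\le v_t^++1/T$, and Step 1. ■

*Remark 2:* The query points are within $\xi$ of the action, so the same orders hold if they are charged instead. Neither bound depends on $r$ or on the number of constraints.

## V. Lower Bounds and Examples

This section shows that the preceding guarantees are close to optimal for each individual class. Let $\mathcal R^*$ be the infimum, over randomized full-information algorithms, of the supremum of $\texttt{Reg}(T)$ under Assumptions 1–3. Define $\mathcal V^*$ separately, in the same way, from $\texttt{Vio}(T)$.

### A. Classes of Sequences

*Theorem 3:* For every class $\mathcal U$,

$$
\min\{\mathcal R^*,\mathcal V^*\}\ge\frac{V(\mathcal U)-3}{12(n+1)\ln^2(18T)},\qquad
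\mathcal R^*\ge\frac{\Gamma(\mathcal U)}{\sqrt n+\sqrt{2\ln T}}.
$$

*Proof:* We first show that an algorithm with small violation yields a small cover. Fix an algorithm with worst-case violation $W$, a scale $\epsilon\in(0,1]$, and an $\epsilon$-net of $\mathcal X$ with at most $(3/\epsilon)^n$ points.

For each $u\in\mathcal U$, construct an instance with $f_t\equiv0$ recursively. The functions $g_1,\dots,g_{t-1}$ determine the law of $x_t$. *Mark* slot $t$ if $\mathbb P(\|x_t-u_t\|>3\epsilon)\ge1/2$. In a marked slot, choose a net point $b_t$ within $\epsilon$ of $u_t$ and set $g_t(x)=[\|x-b_t\|-\epsilon]^+$. Otherwise set $g_t\equiv0$.

This instance is deterministic, and $u$ is feasible. Each marked slot costs at least $\epsilon/2$ in expectation. The largest number $M$ of marks, over all $u$, is therefore at most $2W/\epsilon$.

Two sequences with the same marks and net points generate the same instance. They are within $2\epsilon$ in marked slots. They are within $6\epsilon$ in unmarked slots, since two events of probability greater than $1/2$ intersect. Counting the possible marks and net points gives

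$$
H(6\epsilon)\le M\big[\ln(eT/M)+n\ln(3/\epsilon)\big], \tag{20}
$$

where the right side is zero if $M=0$. Thus $H(\epsilon)\le12W(n+1)\ln(18T)/\epsilon$ for $\epsilon\in[1/T,2]$. Integrating proves the bound on $\mathcal V^*$. Using the same functions as losses, with $g_t\equiv0$, proves it for $\mathcal R^*$.

For the second bound, take $g_t\equiv0$ and $f_t(x)=-\langle\vartheta_t,x\rangle$, where $\vartheta_t=\gamma_t/\|\gamma_t\|$. Every algorithm has expected loss zero. Its regret averaged over instances is $G(1,\dots,1)$, where

$$
G(c):=\mathbb E\sup_{u\in\mathcal U}\sum_tc_t\langle\vartheta_t,u_t\rangle.
$$

The function $G$ is convex and even in each coordinate, so it is nondecreasing in each $|c_t|$. Gaussian norms and directions are independent. Hence $\Gamma(\mathcal U)\le G(1,\dots,1)\,\mathbb E\max_t\|\gamma_t\|$, and the last expectation is at most $\sqrt n+\sqrt{2\ln T}$. ■

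Combining Lemma 1 with Theorems 2 and 3 gives the main conclusion.

*Corollary 1:* For every class $\mathcal U$, under Assumptions 1–3, Algorithm 2 simultaneously achieves

$$
\texttt{Reg}(T)=\tilde{\mathcal O}\big(n(1+\mathcal R^*)\big),\qquad\texttt{Vio}(T)=\tilde{\mathcal O}\big(n^3(1+\mathcal V^*)\big). \tag{21}
$$

*Remark 3:* In the first construction of Theorem 3, $u$ consists of per-slot minimizers. The second bound also holds for per-slot minimizers, under gradient or bandit feedback, once a coordinate $x'\in[-1,1]$ is appended and the class is replaced by $\mathcal U\times[0,1/T]^T$.

To see this, keep the linear losses and let $u$ be nearly optimal for them in hindsight. Draw the $c_t$ independently and uniformly from $[0,1/T]$, and impose
$$g_t(x,x')=\max\{|x'-c_t|,\ \eta\|x-u_t\|\}.$$
The only feasible point is $(u_t,c_t)$. With probability at least $1-12\eta T^2$, every action and query has $|x'-c_t|>2\eta$. The run then coincides with one under the constraint $|x'-c_t|\le0$, in which the expected loss is zero. Letting $\eta\to0$ gives the claim.

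We can now replace the sublinear drift hypothesis by a condition that is both necessary and sufficient.

*Corollary 2:* Fix $\mathcal X$, and let the classes $\mathcal U_T\subset\mathcal X^T$ have entropies $H_T$. Under Assumptions 1–3, worst-case regret and violation can both be made $o(T)$ if and only if $H_T(\epsilon)=o(T)$ for every $\epsilon>0$. This holds under full information, gradient feedback, and bandit feedback alike.

*Proof:* If the violation is $o(T)$, then $M=o(T)$ in (20), which proves necessity.

For sufficiency, a single-scale argument avoids logarithmic factors. Fix $\epsilon<1$ and put $\phi_t=f_t+\epsilon^{-1/2}g_t^+$. Take one sequence from each set of an $\epsilon$-cover and multiply it by $1-\epsilon$. Run exponential weights on these sequences with linearized losses, and play their weighted mean.

Under bandit feedback, linearize with the standard two-point estimate of radius $\epsilon r$. It has norm at most $2n\epsilon^{-1/2}$ and is unbiased for the gradient of the ball average of $\phi_t$ [4], [5]. That average is convex and within $2\sqrt\epsilon$ of $\phi_t$. Otherwise, use a subgradient. The usual exponential weights bound gives

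$$
\texttt{Reg}(T)+\epsilon^{-1/2}\texttt{Vio}(T)\le C\epsilon^{-1/2}\big(n\sqrt{TH_T(\epsilon)}+\epsilon T\big).
$$

Since $\texttt{Reg}(T)\ge-2T$, both criteria are at most $C\sqrt\epsilon\,T+o(T)$. Now let $\epsilon$ decrease sufficiently slowly with $T$. ■

### B. Classes of Policies

Suppose that a context $s_t$, such as a weather forecast, is revealed before each action. The contexts are arbitrary and are fixed before play along with the functions. The benchmarks are now $u_t=F(s_t)$, where $F$ ranges over a known nonempty class $\mathcal F$ of maps into $\mathcal X$. The criteria and Assumption 3 are read accordingly.

We use a vector version of the sequential fat-shattering dimension [10]. Consider a complete binary tree whose internal nodes have labels $(s,y,c)$, consisting of a context, a unit vector, and a number. It is *$\epsilon$-shattered* if, for each path with signs $\iota_i\in\{\pm1\}$, some $F\in\mathcal F$ satisfies $\iota_i(\langle y_i,F(s_i)\rangle-c_i)\ge\epsilon$ at all internal nodes of the path. Let $\mathrm{fat}(\epsilon)$ be the largest depth, at most $T$, of such a tree. Set

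$$
V(\mathcal F):=\sup_{\epsilon>0}\epsilon\,\mathrm{fat}(\epsilon),\qquad
\Gamma(\mathcal F):=\sup_{\epsilon>0}\epsilon\sqrt{T\,\mathrm{fat}(\epsilon)}\ \ge V(\mathcal F).
$$

*Lemma 7:* With $\Lambda:=\ln(1+T(3T)^n)$, every policy class has a $(\Gamma,V)$-tree with $\Gamma=15\sqrt\Lambda\,(1+\Gamma(\mathcal F))$ and $V=40\Lambda(1+V(\mathcal F))$.

*Proof:* See Appendix D. ■

*Theorem 4:* For every policy class, $\mathcal V^*\ge V(\mathcal F)$ and $\mathcal R^*\ge\Gamma(\mathcal F)/2$. Under Assumptions 1–3, Algorithm 2 simultaneously achieves

$$
\texttt{Reg}(T)=\tilde{\mathcal O}\big(n(1+\Gamma(\mathcal F))\big),\qquad\texttt{Vio}(T)=\tilde{\mathcal O}\big(n^3(1+V(\mathcal F))\big).
$$

In particular, (21) holds.

*Proof:* The upper bounds follow from Lemma 7 and Theorem 2. For the lower bounds, take an $\epsilon$-shattered tree of depth $d\ge1$.

Follow a uniformly random path for $d$ slots, presenting $s_i$ and $g_i(x)=[\epsilon-\iota_i(\langle y_i,x\rangle-c_i)]^+$. Let all other functions vanish. Some policy is feasible, while each of these slots has expected violation at least $\epsilon$. Hence $\mathcal V^*\ge\epsilon d$.

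For regret, we use the blocking argument of [22] and [10], with $g_t\equiv0$. Stay at each node for $\lfloor T/d\rfloor$ slots, with losses $-\iota_t(\langle y,x\rangle-c)$ and independent uniform signs. Then descend according to the sign of their sum. Use zero losses in any remaining slots. The algorithm has expected loss zero. By Khintchine's inequality, the policy of the resulting path has expected loss at most $-\epsilon d\sqrt{\lfloor T/d\rfloor/2}\le-\epsilon\sqrt{Td}/2$. ■

### C. Examples

*Seasonal benchmarks.* Let $\mathcal U$ contain all sequences with $\sum_{t>p}\|u_t-u_{t-p}\|\le\Delta$ for some unknown period $p\le P$. Their ordinary drift can be linear.

Along each residue class modulo $p$, hold a point of an $\epsilon/4$-net until its error would exceed $\epsilon/2$, and then replace it. This gives

$$
H(\epsilon)\le\ln P+(P+4\Delta/\epsilon)\ln\big(1+T(12/\epsilon)^n\big).
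$$

Dudley's inequality [23] gives $\Gamma(\mathcal U)\le C\sqrt T\int_0^2\sqrt{H(\epsilon)}\,d\epsilon$. Since also $V(\mathcal U)\le2T+2$, Algorithm 2 has

$$
\texttt{Reg}(T)=\tilde{\mathcal O}\big(\sqrt{nT(P+\Delta)}\big),\qquad\texttt{Vio}(T)=\tilde{\mathcal O}\big(n^3(P+\Delta)\big).
$$

The case $P=1$ is the setting of [1], where the signed violation was bounded by $\mathcal O(T^{3/4}\Delta^{1/4})$.

*Lipschitz policies.* Fix $n$ and $d$, let $\mathcal X=\mathbb B$, and take all $1$-Lipschitz policies on $[0,1]^d$. For small $\epsilon$, $\mathrm{fat}(\epsilon)=\Theta(\min\{T,\epsilon^{-d}\})$. The lower bound comes from bumps on a grid, and the upper bound from the classical sup-norm entropy $\mathcal O(\epsilon^{-d})$ of this class. The optimal rates under bandit feedback are therefore $\tilde\Theta(T^{\max\{1/2,\,1-1/d\}})$ for regret and $\tilde\Theta(T^{1-1/d})$ for violation, and they are attained together.

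## VI. Conclusion

For every known class of benchmark sequences or policies, we have determined the minimax regret and cumulative violation of Lipschitz constrained OCO, up to additive constants and factors polynomial in $n$ and $\log T$. Within those factors, the two criteria do not conflict, and exact values at two points are as useful as full information.

Some dimension factor in (21) is necessary already for constant benchmarks [24], but we do not claim that our powers of $n$ are optimal. The algorithms maintain trees that can be exponentially large, and the analysis assumes that the functions are fixed before play. Efficient implementations for structured classes and guarantees against adaptive environments are left open.

## Appendix A: Proof of Lemma 1

Write $V=V(\mathcal U)$ and $\Gamma=\Gamma(\mathcal U)$. We claim that $H(2^{-k}V)\le2^k$ for $k\le K$. This is trivial if $2^{-k}V\ge2$. Otherwise, monotonicity of $H$ and (2) give $2^{-k}V\min\{T,H(2^{-k}V)\}<V$, and the claim follows from $2^k\le T$.

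Sudakov's inequality [23] states that $\mathcal U\subset\mathbb R^{nT}$ can be covered by $\exp(C\Gamma^2/\alpha^2)$ Euclidean balls of radius $\alpha$. Also, the Euclidean diameter of $\mathcal U$ is at most $\sqrt{2\pi}\,\Gamma$.

For each $1\le k\le K$, we thus obtain two partitions with at most $\exp(2^k)$ cells each. The first has cells of sup-norm diameter at most $2^{-k}V$. The second has cells of Euclidean diameter at most $C2^{-k/2}\Gamma$.

Let the root be $\mathcal U$, and let level $k$ be the common refinement of all these partitions up to index $k$. Then $\ln N_k\le2\sum_{i\le k}2^i\le2^{k+2}$. Assign to each cell one of its members. T2 is immediate. The cells containing $u$ satisfy T3, because each level contributes at most $C\Gamma^2$ to the sum in (3). ■

## Appendix B: Proof of Lemma 2

Let $\Psi_t$ be the minimum value in (4), and let $\mu^k$ denote the level-$k$ marginal of $\mu$. Since $\mu_t$ is an interior minimizer, every distribution $\mu$ satisfies

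$$
\langle\mu,L_t\rangle+w_t\Omega(\mu)=\Psi_t+\sum_{k=1}^K\eta_k^{-1}\mathrm{KL}(\mu^k\,\|\,\mu_t^k),\qquad\eta_k:=2^k/w_t.
$$

Add the increment in (6) and minimize over each marginal separately. Since $\Omega\ge0$ and $w_{t+1}\ge w_t$, the Gibbs variational formula gives

$$
\Psi_{t+1}\ge\Psi_t-\sum_{k=1}^K\frac1{\eta_k}\ln\sum_{\nu:\,k(\nu)=k}\mu_t(\nu)e^{-\eta_kd_t(\nu)-\eta_k^2d_t(\nu)^2}.
$$

Using $e^{-y-y^2}\le1-y$ for $|y|\le1/2$, and then $-\ln(1-y)\ge y$, we obtain

$$
\Psi_{t+1}\ge\Psi_t+\sum_{\nu:\,k(\nu)\ge1}\mu_t(\nu)d_t(\nu).
$$

Finally, $\Psi_1\ge0$. The point mass at $\nu_K$ gives $\Psi_{T+1}\le L_{T+1}(\nu_K)+4Kw_{T+1}$. Summing over $t$ proves the lemma. ■

## Appendix C: Proofs of Lemmas 4–6

*Proof of Lemma 4:* Start with all leaves, and maintain $A=T^{-2}I+\sum_{\omega\text{ retained}}\mu(\omega)\bar z_\omega\bar z_\omega^{\mathsf T}$. While some retained leaf has $\bar z_\omega^{\mathsf T}A^{-1}\bar z_\omega>B^2$, remove it. This multiplies $\det A$ by

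$$
1-\mu(\omega)\bar z_\omega^{\mathsf T}A^{-1}\bar z_\omega\le e^{-B^2\mu(\omega)}.
$$

Throughout, $T^{-2(n+1)}\le\det A\le6^{n+1}$. The removed mass is therefore at most $(n+1)\ln(6T^2)/B^2=1/2$.

Let $\mathcal C_1$ be the retained set. It has the required property because $A_1-A$ is positive semidefinite. Repeat with $\mu$ conditioned on the removed leaves, if any remain. After at most $K+1$ stages, the unassigned mass is at most $2^{-K-1}<1/T$. ■

*Proof of Lemma 5:* Put $c=\ell/\sigma$. Then $|c|\le b$ and $Y=cN+\sqrt{b^2-c^2}\,N'$, where $N'$ is standard Gaussian and independent of $N$. Hence

$$
\mathbb E[\psi\mid N]=\ell N^2+\beta|D|\big(c^2(N^2-1)-1\big).
$$

Part a follows from $\mathbb E|N|^3=2\,\mathbb E|N|=2\sqrt{2/\pi}$. Part b follows from $\beta|D|c^2\le|\ell||N|/\sqrt Q$.

For part c, let $M=\max\{Q,N^2\}$. The conditional $L^4$ norm of $Y$ is at most $2B\sqrt M$. The conditional $L^2$ norm of $\psi/D$ is therefore at most

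$$
2B\sqrt M+\beta(4B^2M+B^2+1)\le7BM/\sqrt Q.
$$

For part d, $\|\psi/D\|_{L^Q}\le B\sqrt Q+\beta(2QB^2+B^2+1)\le4B\sqrt Q$. ■

*Proof of Lemma 6:* By convexity, the difference quotient and the directional derivative at $x$ both lie, almost surely, between $\langle\nabla\phi(x-\xi y),y\rangle$ and $\langle\nabla\phi(x+\xi y),y\rangle$. These endpoints have absolute value at most one. Their expected difference is thus at most twice the total variation distance between the laws of $x\pm\xi y$. Both laws are uniform on balls that contain a common ball of radius $\alpha-\xi$. The distance is therefore at most $1-(1-\xi/\alpha)^n\le n\xi/\alpha$. ■

## Appendix D: Proof of Lemma 7

A *forecaster* maps the contexts seen so far to a point of $\mathcal X$. We first adapt the expert construction of [22] and [10]. Suppose $\epsilon\ge1/T$ and $d=\mathrm{fat}(\epsilon)<T$. We claim that at most $e^{d\Lambda}$ forecasters suffice so that every policy, on every context sequence, is followed within $5\epsilon$ in all slots by one of them.

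Fix an $\epsilon$-net of $\mathcal X$ with at most $(3T)^n$ points. A forecaster maintains a subclass $\mathcal G$, initially $\mathcal F$. At context $s$, call a net point $b$ *full* if

$$
\mathcal G_b:=\{F\in\mathcal G:\|F(s)-b\|\le\epsilon\}
$$

is nonempty and has the same dimension as $\mathcal G$ at scale $\epsilon$. Any two full points are less than $4\epsilon$ apart. Otherwise their shattered trees could be joined under a root labeled by $s$ and the bisecting hyperplane, which would increase the depth.

Each forecaster is specified by a list of at most $d$ corrections, each consisting of a slot and a net point $b$. In a listed slot, it outputs $b$ and replaces $\mathcal G$ by $\mathcal G_b$. Elsewhere, it outputs a full point by a fixed rule, or $0$ if there is none.

Given a policy $F$ and a context sequence, insert a correction whenever the default error would exceed $5\epsilon$, using a net point within $\epsilon$ of $F(s)$. That point is not full. Each correction thus retains $F$ and lowers the dimension, so at most $d$ are needed. There are at most $(1+T(3T)^n)^d$ lists, which proves the claim.

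For $k=0,\dots,K$, set

$$
\epsilon_k:=\min\Big\{\frac{\Lambda(1+V(\mathcal F))}{2^k},\ \frac{\sqrt\Lambda\,(1+\Gamma(\mathcal F))}{\sqrt{T2^k}}\Big\}.
$$

Then $\epsilon_k\ge1/T$ and $\mathrm{fat}(\epsilon_k)<2^k/\Lambda<T$. The claim provides a family $\mathcal E_k$ of at most $\exp(2^k)$ forecasters with accuracy $5\epsilon_k$. The family $\mathcal E_0$ is a singleton.

Let level $k$ of the tree be $\mathcal E_0\times\dots\times\mathcal E_k$, which satisfies T1. The root carries its own forecast. The point of a level-$k$ node is obtained by moving from its parent's point toward the forecast of its last component, stopping on arrival or after distance $10\epsilon_{k-1}$.

Every descendant of a level-$k$ node lies within $10\sum_{i\ge k}\epsilon_i\le20\Lambda(1+V(\mathcal F))2^{-k}$ of it, which gives T2. On a branch of accurate forecasters, no move is shortened. Its leaf is therefore within $5\epsilon_K\le2^{-K}V$ of the benchmark. Moreover,

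$$
\sum_t\rho_t\le100T\sum_{k=1}^K2^k\epsilon_{k-1}^2\le200K\Lambda(1+\Gamma(\mathcal F))^2,
$$

which gives T3. ■
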